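# BMV: The Pareto Regret Frontier of Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax regret bounds for reinforcement learning charge every competing policy for the whole state space, even a policy that uses a small part of it. For bandits, Lattimore (2015) determined how far the regret against some arms can be lowered at the expense of the others. We answer the corresponding question for episodic MDPs with unknown transitions. Each state-action pair is given a price, and the regret allowed against a policy depends on the prices that it meets. We show that, up to a squared logarithm, a single inequality decides which prices are attainable. They are attained by BMV, a value iteration algorithm that adds an inverse-count bonus and subtracts a variance penalty. As an application, we determine the minimax regret on countably infinite state spaces when only the competing policy satisfies a moment bound. A first moment suffices for regret $\tilde O(\sqrt K)$ in $K$ episodes, and no smaller moment does.

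## 1 INTRODUCTION

In episodic Reinforcement Learning (RL), an agent acts for $K$ episodes in an unknown Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H$. Its regret against a policy is the reward that it loses by not following that policy throughout. The worst case is well understood. With step-dependent transitions and returns in $[0,1]$, the minimax regret is $\min\{K,\sqrt{HSAK}\}$ up to logarithms (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024).

This bound treats all policies alike, although the agent often has an idea of where good policies go. A good controller for a queue rarely lets it grow long, while a bad one can reach arbitrarily many states. We would like a small regret against policies that mostly stay in the expected places, and a gradually weaker guarantee against the others. The best possible trade-offs of this kind form the *Pareto regret frontier*. It has been studied for experts (Koolen, 2013) and determined up to constants for bandits (Lattimore, 2015). To our knowledge, it has not been determined for MDPs.

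Existing RL bounds do not give it. Suppose that the states are the nonnegative integers and that the largest state visited by the competitor has bounded mean. Keeping $n$ states and running a minimax algorithm gives a bound of order $\sqrt{nK}+K/n$ for fixed $H$ and $A$. This is $K^{2/3}$ for the best $n$, whereas we show that the correct rate is $\sqrt K$.

Our algorithm, BMV (Budgeted Mean-Variance), takes an exploration budget $c(z)\ge1$ for every step-state-action triple $z$. Its regret against every policy $\pi$ is at most

$$\tilde O\Big(\sum_z c(z)\Big)+K\,\mathbb E_\pi\sum_h\frac{\sigma_h^2}{c(z_h)},$$

where $\sigma_h^2$ is the variance that step $h$ contributes to the return of $\pi$. There is no separate term of order $\sqrt{SAK}$ or $S^2A$. Either would destroy the trade-off.

We make the following contributions.

- We prove this bound for arbitrary budgets and every $K$.
- We prove matching lower bounds, which identify the frontier for two natural ways of pricing a policy.
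- We find the minimax regret on countable state spaces under a moment bound of any order.
- We show that a given baseline policy can be protected at the same time.

Section 2 sets up the problem and Section 3 gives the algorithm. Sections 4 and 5 contain the upper and lower bounds, and Section 6 treats the two applications. Earlier work is discussed in Section 7, and Section 8 lists what remains open.

## 2 PRELIMINARIES

A *node* $x=(h,s)$ consists of a step $h\le H$ and a state $s$. Let $Z$ be the set of triples $z=(x,a)$, and assume $A\ge2$. Playing $z$ produces a reward $r\ge0$ and a successor $x'$, drawn from an unknown joint law $P_z$. The successor is a node of the next step or the terminal symbol $\bot$, and it is $\bot$ after step $H$. Every value function is zero at $\bot$, and sums and maxima over $h$ stop at termination.

The MDP has a fixed initial node $x_1$. The total reward from any node onward is at most 1 almost surely. Per-step rewards in $[0,1]$ are covered by dividing by $H$. The state space is finite unless stated otherwise.

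Policies may be randomized and history dependent. Let $\mathcal F_h$ be the history of an episode up to the arrival at $x_h$, and put

$$V_h^\pi=\mathbb E_\pi\Big[\sum_{t\ge h}r_t\,\Big|\,\mathcal F_h\Big],\qquad \sigma_h^2=\mathrm{Var}_\pi\big(r_h+V^\pi_{h+1}\mid\mathcal F_h,a_h\big).$$

An agent that uses $\pi_k$ in episode $k$ has regret

$$\mathrm{Reg}(\pi)=\mathbb E\sum_{k=1}^K\big(V_1^\pi-V_1^{\pi_k}\big).$$

**Lemma 2.1.** *For every $\beta:Z\to[0,\infty)$, we have $\mathbb E_\pi\sum_h\sigma_h^2\beta(z_h)\le\frac14\mathbb E_\pi\max_h\beta(z_h)$.*

*Proof.* By orthogonality of martingale increments, $\mathbb E[\sum_{i\ge h}\sigma_i^2\mid\mathcal F_h,a_h]$ is at most the conditional variance of the remaining return, which is at most $1/4$. Apply this at the first step with $\beta(z_h)>t$ to get

$$\mathbb E\sum_h\sigma_h^2\mathbf 1\{\beta(z_h)>t\}\le\tfrac14\Pr\big(\max_h\beta(z_h)>t\big).$$

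Now integrate over $t\ge0$. ∎

Write $PY$ for the mean of $Y$ under $P$, and define

$$\Phi_\lambda(P,Y)=PY-\lambda\mathrm{Var}_P(Y).$$

For $Y$ with values in $[0,2]$, this equals $\max_{\mu\in[0,2]}P[Y-\lambda(Y-\mu)^2]$. If $0\le\lambda\le1/4$, the integrand is nondecreasing in $Y$. So $\Phi_\lambda$ is *monotone* on such variables, and in particular nonnegative.

Let $\hat P$ be the empirical law of $n$ independent draws from $P$, and let $|U|\le1$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives

$$\mathbb E\exp\big(n[\hat PU-PU-PU^2]\big)\le1.\tag{1}$$

Throughout, $\varepsilon=1/200$.

**Lemma 2.2.** *Let $D_1,\dots,D_{H+1}\in[0,1]$ be adapted, with $D_{H+1}=0$, and let $u_h=\mathrm{Var}(D_{h+1}\mid\mathcal F_h)$. Suppose that $y_h\ge0$ and*

$$D_h\le\mathbb E[D_{h+1}\mid\mathcal F_h]+y_h+6\varepsilon u_h .$$

*Then $\mathbb E\sum_hu_h\le\frac52\mathbb E\sum_hy_h$ and $\mathbb ED_1\le2\,\mathbb E\sum_hy_h$.*

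*Proof.* Put $\mu_h=\mathbb E[D_{h+1}\mid\mathcal F_h]$. Then

$$\mathbb E\sum_hu_h=\mathbb E\sum_h(D_{h+1}^2-\mu_h^2)\le\mathbb E\sum_h(D_h^2-\mu_h^2)\le2\,\mathbb E\sum_h(y_h+6\varepsilon u_h).$$

The first claim follows because $2/(1-12\varepsilon)\le5/2$. Summing the hypothesis then gives $\mathbb ED_1\le(1+15\varepsilon)\mathbb E\sum_hy_h$. ∎

## 3 BMV ALGORITHM

Given budgets $c(z)\ge1$, set

$$C=\sum_zc(z),\qquad\lambda_z=\frac{\varepsilon}{c(z)},\qquad J=\lfloor\log_2K\rfloor+1,\qquad M=|Z|J,\qquad L=\ln(6MK).$$

The observations at each triple are divided into disjoint batches. Batch $j\ge0$ of $z$ consists of visits $2^j,\dots,2^{j+1}-1$, and its empirical law is $\hat P_{z,j}$. Only batches with $j<J$ can be completed.

> **Algorithm 1: Budgeted Mean-Variance (BMV)**
>
> **Input:** budgets $c$ and the number of episodes $K$.
>
> For $k=1,\dots,K$:
>
> 1. Compute $Q_k$ and $V_k(x)=\max_aQ_k(x,a)$ backward from step $H$. If $z$ has no completed batch, set $Q_k(z)=1$. Otherwise let $j$ be its latest completed batch, put $n=2^j$, and set
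> $$Q_k(z)=\min\Big\{1,\ \Phi_{\lambda_z}\big(\hat P_{z,j},\,r+V_k(x')\big)+\frac{9L}{\lambda_zn}\Big\}.$$
> 2. Run a deterministic policy $\pi_k$ that is greedy for $Q_k$, and record the observations.

Over the whole run, the bonuses collected at $z$ add up to $\tilde O(c(z))$. For a small budget this is far less than the accumulated statistical error at $z$, which could then lure the agent from earlier steps. The variance penalty offsets that error. The agent is therefore averse to risk where it has little budget, and nearly neutral where it has much.

The values change only when a batch is completed, so at most $M+1$ backward inductions are needed.

## 4 THEORETICAL ANALYSIS OF BMV

Let $\kappa=25000$. We have not optimized constants.

**Theorem 4.1.** *For all budgets $c\ge1$, every MDP and every policy $\pi$, BMV satisfies*

$$\mathrm{Reg}(\pi)\le\kappa L^2C+K\,\mathbb E_\pi\sum_h\frac{\sigma_h^2}{c(z_h)}.$$

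*Proof outline.* We compare both $\pi$ and the agent with a deterministic, risk-averse value function $V^\circ$. Step 1 shows that $V^\circ$ falls short of $V^\pi$ only by the variance terms of $\pi$. Step 2 shows that $V_k\ge V^\circ$. In Step 3, the penalty cancels the variance terms along the agent's own trajectories. What remains is the bonus and the error caused by reusing samples, which Step 4 bounds.

*Proof.* Define by backward induction

$$Q^\circ(z)=\Phi_{3\lambda_z}(P_z,Y^\circ),\qquad Y^\circ=r+V^\circ(x'),\qquad V^\circ(x)=\max_aQ^\circ(x,a).$$

The function $V^\circ$ lies between zero and the optimal value function, so $Y^\circ\in[0,1]$ almost surely. Put $v_z=\mathrm{Var}_{P_z}(Y^\circ)$.

We may draw all $M$ batches independently in advance and reveal their entries as the visits occur.

**Step 1: the competitor.** Along a trajectory of $\pi$, let $D_h=(V_h^\pi-V^\circ(x_h))_+$. Then $0\le V_{h+1}^\pi-D_{h+1}\le V^\circ(x_{h+1})$. Monotonicity and the inequality $\mathrm{Var}(X-Y)\le2\mathrm{Var}X+2\mathrm{Var}Y$ give

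$$V^\circ(x_h)\ge Q^\circ(z_h)\ge\mathbb E[r_h+V^\pi_{h+1}-D_{h+1}\mid\mathcal F_h,a_h]-6\lambda_{z_h}\sigma_h^2-6\varepsilon\mathrm{Var}(D_{h+1}\mid\mathcal F_h,a_h).$$

Average over $a_h$. The average of the last variance is at most $\mathrm{Var}(D_{h+1}\mid\mathcal F_h)$, so Lemma 2.2 applies with $y_h=\mathbb E[6\lambda_{z_h}\sigma_h^2\mid\mathcal F_h]$. Since $12\varepsilon\le1$,

$$V_1^\pi-V^\circ(x_1)\le\mathbb E_\pi\sum_h\sigma_h^2/c(z_h).\tag{2}$$

**Step 2: optimism relative to $V^\circ$.** Fix a batch of size $n$ and drop the subscripts $z,j$. Call the batch *good* if

$$|\hat PY^\circ-PY^\circ|\le\frac{\lambda v}8+\frac{8L}{\lambda n},\qquad\frac v2-\frac{3L}n\le\mathrm{Var}_{\hat P}(Y^\circ)\le2v+\frac Ln.\tag{3}$$

Let $X=Y^\circ-PY^\circ$. Apply (1) and Markov's inequality with $U=\pm\lambda X/8$, $U=X^2$ and $U=-X^2/2$. Except with probability $4e^{-L}$, this gives the first inequality in (3) and

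$$v/2-2L/n\le\hat PX^2\le2v+L/n.$$

Hoeffding's inequality gives $(\hat PX)^2\le L/(2n)$ except with probability $2e^{-L}$. Hence a batch is good with probability at least $1-6e^{-L}$.

Let $G_k$ be the event that all batches completed before episode $k$ are good. It is determined by the past, and $\Pr(G_k^c)\le6Me^{-L}=1/K$. A good batch satisfies

$$\Phi_\lambda(\hat P,Y^\circ)+\frac{9L}{\lambda n}\ge PY^\circ-3\lambda v=Q^\circ(z).$$

Since $Q^\circ\le1$, monotonicity and backward induction show that $Q_k\ge Q^\circ$ and $V_k\ge V^\circ$ on $G_k$.

**Step 3: one episode.** For a function $F$ from successors to $[0,1]$, put $W=F(x')-P_zF$ and

$$g_{z,j}(F)=\hat P_{z,j}(W+\lambda_zW^2)-3\varepsilon P_zW^2.$$

Let $F_k=(V_k-V^\circ)_+$ and $u_k(z)=\mathrm{Var}_{P_z}(F_k)$. Define a nonnegative charge $\xi_k(z)$ as follows. It equals 2 if $z$ has no completed batch. If episode $k$ uses batch $j$ of $z$, then

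$$\xi_k(z)=\frac{18L}{\lambda_z2^j}+\big(g_{z,j}(F_k)\big)_+ .$$

Work on $G_k$, where $r+V_k=Y^\circ+F_k$. With $W$ formed from $F_k$,

$$\mathrm{Var}_{\hat P}(Y^\circ+F_k)\ge\tfrac12\mathrm{Var}_{\hat P}(Y^\circ)-\hat PW^2.$$

Substituting this and (3) into the definition of $Q_k$ gives

$$Q_k(z)\le P(r+V_k)+\frac{\lambda v}8-\frac{\lambda v}4+\frac{17L}{\lambda n}+\frac{3\lambda L}{2n}+\hat P(W+\lambda W^2).$$

Therefore

$$Q_k(z)\le P_z(r+V_k)-\tfrac18\lambda_zv_z+3\varepsilon u_k(z)+\xi_k(z).\tag{4}$$

Inequality (4) also holds when $z$ has no completed batch, because then $\xi_k(z)=2$.

Let $\mathbb E_k$ denote expectation over episode $k$ given the past, and write

$$T_k=\mathbb E_k\sum_h\lambda_{z_h}v_{z_h},\qquad U_k=\mathbb E_k\sum_hu_k(z_h),\qquad\Xi_k=\mathbb E_k\sum_h\xi_k(z_h).$$

Since $V_k(x_h)=Q_k(z_h)$, summing (4) along the episode yields

$$V_k(x_1)-V_1^{\pi_k}\le-\tfrac18T_k+3\varepsilon U_k+\Xi_k.$$

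At a greedy triple $z=(x,\pi_k(x))$, inequality (4) also gives

$$F_k(x)\le Q_k(z)-Q^\circ(z)\le P_zF_k+3\lambda_zv_z+\xi_k(z)+3\varepsilon u_k(z).$$

Lemma 2.2 with $D_h=F_k(x_h)$ now shows that $U_k\le\frac52(3T_k+\Xi_k)$. Because $\frac{45}2\varepsilon<\frac18$, the total coefficient of $T_k$ is negative. We conclude that, on $G_k$,

$$V^\circ(x_1)\le V_k(x_1)\le V_1^{\pi_k}+2\Xi_k.\tag{5}$$

**Step 4: the total charge.** We use the profile counting argument of Zhang et al. (2024). First let $F$ be fixed, and put $U=\varepsilon(W+\lambda_zW^2)$. Since $\lambda_z\le\varepsilon$ and $|W|\le1$, we have $P_zU+P_zU^2\le3\varepsilon^2P_zW^2$. So (1) gives

$$\mathbb E\exp\big(\varepsilon2^jg_{z,j}(F)\big)\le1.\tag{6}$$

A *profile* $\omega\in\{0,\dots,J\}^Z$ specifies a number of completed batches for every triple. Let $V^\omega$ be the value function that Algorithm 1 computes from those batches, and put $F^\omega=(V^\omega-V^\circ)_+$. For a fixed $\omega$, the restriction of $F^\omega$ to step $h+1$ depends only on batches of steps after $h$.

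A *selection* consists of two things:

- a maximal chain of profiles in the coordinatewise order;
- for each batch $(z,j)$, either nothing or one profile $\omega(z,j)$ on that chain.

A maximal chain has $M$ unit increments. Hence there are at most $|Z|^M(M+2)^M\le e^{2ML}$ selections. The *score* of a selection is $\sum2^jg_{z,j}(F^{\omega(z,j)})$, summed over the batches that received a profile.

Fix a selection. Given the batches of all steps after $h$, the terms of step $h$ are independent and satisfy (6), and the terms of later steps are constant. Integrating out steps $1,2,\dots,H$ in that order gives $\mathbb E\exp(\varepsilon\cdot\text{score})\le1$. If $\Gamma$ is the largest score, Jensen's inequality gives

$$\mathbb E\Gamma\le2ML/\varepsilon\le400JLC.$$

The profiles of an actual run increase, so they lie on a maximal chain. Batch $(z,j)$ is used during at most $2^{j+1}$ visits to $z$. Assign to it the profile of the visit with the largest $g_{z,j}(F_k)$ if that value is positive, and nothing otherwise. This selection shows that, on every run,

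$$\sum_{k,h}\xi_k(z_h^k)\le2|Z|+\sum_z\frac{36JL}{\lambda_z}+2\Gamma.$$

Taking expectations,

$$\mathbb E\sum_k\Xi_k\le2C+8000JLC.\tag{7}$$

The events $G_k^c$ cost at most 1 in total. Using (5), (7) and $J\le\frac32L$, we obtain

$$\mathbb E\sum_k\big(V^\circ(x_1)-V_1^{\pi_k}\big)\le1+4C+24000L^2C\le\kappa L^2C.$$

Adding $K$ times (2) completes the proof. ∎

**Corollary 4.2.** *Let the state space be countable, and let $S_0$ be a finite set of states with budgets $c(s)\ge1$. Put $w=1/c$ on $S_0$ and $w=1$ elsewhere. Run BMV on $S_0$ with $c(h,s,a)=c(s)$, treating an exit from $S_0$ as termination. Then*

$$\mathrm{Reg}(\pi)\le\kappa L^2HA\sum_{s\in S_0}c(s)+2K\,\mathbb E_\pi\max_hw(s_h).$$

*Proof.* Apply Theorem 4.1 and Lemma 2.1 to the stopped MDP. Stopping cannot increase the agent's reward. It lowers the value of $\pi$ by at most the exit probability, which is at most $\mathbb E_\pi\max_hw(s_h)$. ∎

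Uniform budgets are a useful check. Suppose the return of some optimal policy has variance at most a known $v$. Taking $c\equiv\max\{1,\sqrt{vK/|Z|}/L\}$ gives regret $O(L\sqrt{vHSAK}+L^2HSA)$, however noisy the other policies are. With $v=1/4$ and the trivial bound $K$, this recovers the minimax rate for every $K$.

**Table 1.** Regret against a competitor, with returns in $[0,1]$ and logarithms omitted.

| Algorithm | Setting | Bound |
|---|---|---|
| Unbalanced MOSS (Lattimore, 2015) | Bandits | $B_a$, whenever $B_a\ge\min\{K,\sum_{a'\ne a}K/B_{a'}\}$ for all $a$ |
| MVP (Zhang et al., 2024) | MDPs | $\sqrt{HSAK}$ |
| EQO (Lee and Oh, 2025) | MDPs | $\sqrt{HSAK}$ plus a term quadratic in $S$ |
| BMV | MDPs | $\sum_zc(z)+K\,\mathbb E_\pi\sum_h\sigma_h^2/c(z_h)$, for any $c\ge1$ |

## 5 ARGUMENTS ON OPTIMALITY

In this section we assume $H\ge2\lceil\log_2S\rceil$, so that there is time to reach every state. A *tariff* consists of a base charge $B>0$ and prices $\beta(s,a)\ge0$. It is *attainable* if some algorithm satisfies

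$$\mathrm{Reg}(\pi)\le B+\mathbb E_\pi\sum_h\sigma_h^2\beta(s_h,a_h)$$

for every MDP and every policy. Define

$$\Psi=H\sum_{s,a}\Big(1+\frac K{B+\beta(s,a)}\Big).$$

**Theorem 5.1.**

1. *If $(B,\beta)$ is attainable, then $B\ge\min\{K,\Psi\}/1280$.*
2. *If $B\ge\min\{K,\Psi\}$, then BMV attains $(2\kappa L^2B,\beta)$.*

Since $\Psi$ decreases in $B$, BMV matches every attainable tariff with the same prices and a base charge larger by a factor $O(L^2)$.

The next theorem makes no reference to variances. For state prices $\beta(s)>0$, put

$$b=\min_s\beta(s),\qquad\Psi'=HA\sum_{s:\,\beta(s)\le K/64}\frac K{\beta(s)}.$$

**Theorem 5.2.**

1. *Suppose that, in every MDP, an algorithm's regret against each $\pi$ is at most the largest price of a state that $\pi$ reaches with positive probability. Then $b\ge\Psi'/1280$.*
2. *If $b\ge\Psi'$, then BMV satisfies $\mathrm{Reg}(\pi)\le2\kappa L^2\,\mathbb E_\pi\max_h\beta(s_h)$ for every MDP and policy.*

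Thus, up to the logarithmic factor, charging a policy only in the episodes in which it reaches an expensive state is no harder than charging it for every state that it might reach.

*Proof of both theorems.* **Upper bounds.** In Theorem 5.1, the case $B\ge K$ is trivial. Otherwise take $c=1+K/(B+\beta)$. Then $C=\Psi\le B$ and $K/c\le B+\beta$. The claim follows from Theorem 4.1 and $\mathbb E_\pi\sum_h\sigma_h^2\le1/4$.

In Theorem 5.2, use Corollary 4.2 with $S_0=\{s:\beta(s)\le K/64\}$ and $c=K/\beta$. The total budget is $\Psi'\le b$, and $Kw\le64\beta$ everywhere.

**The hard instance.** For Theorem 5.2, number the states $1,\dots,S$ in order of increasing price. For Theorem 5.1, number them arbitrarily. Let $\ell=\lceil\log_2S\rceil$ and start in state 1. Rewards are zero unless specified.

- At a step $h\le\ell$, action 1 keeps the state, and action 2 moves from $s$ to $s+2^{h-1}$ if that state exists. All other choices terminate the episode.
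- At a step $h>\ell$, each state has one waiting action, which keeps the state. For Theorem 5.1, choose an action of largest price for this role.
- The remaining triples with $h>\ell$ are *tests*. A test pays a reward and terminates the episode.
- At step $H$ the waiting actions terminate, and the one in state 1 pays $1/2$.

By binary expansion, each test $z=(h,s,a)$ is reached by a deterministic policy $\pi_z$ that visits only states numbered at most $s$. The policy that stays in state 1 earns exactly $1/2$.

For Theorem 5.1, put $b=B$ and $b_z=B+\beta(s,a)$. For Theorem 5.2, put $b_z=\beta(s)$. In both cases the assumed regret bound is $b$ against the staying policy and at most $b_z$ against $\pi_z$, where $b_z\ge b$.

Call a test *noisy* if $b_z\le K/64$. In the base MDP, a noisy test pays a Bernoulli reward of mean $1/2-\Delta_z$, where $\Delta_z=16b_z/K\le1/4$. Every other test pays zero, and we put $\Delta_z=1/2$ for it. Let $N_z$ count the episodes that use $z$, and let the subscript 0 refer to the base MDP. Then

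$$b\ge\sum_z\Delta_z\mathbb E_0N_z.\tag{8}$$

**Noisy tests.** By (8), $\mathbb E_0N_z\le K/16$, so $\Pr_0(N_z\ge K/2)\le1/8$. Now change the mean of $z$ alone to $1/2+\Delta_z$, and use the subscript $z$ for this MDP. The guarantee against $\pi_z$ gives $\Delta_z\mathbb E_z[K-N_z]\le b_z$. Hence $\Pr_z(N_z\ge K/2)\ge7/8$.

Pinsker's inequality, the chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give

$$\tfrac98\le\mathbb E_0N_z\cdot\mathrm{kl}\big(\tfrac12-\Delta_z,\tfrac12+\Delta_z\big)\le\tfrac{64}3\Delta_z^2\,\mathbb E_0N_z.$$

Since $K/b_z\ge64$, it follows that

$$\Delta_z\mathbb E_0N_z\ge\frac K{304\,b_z}\ge\frac1{320}\Big(1+\frac K{b_z}\Big).\tag{9}$$

Each state has $(H-\ell)(A-1)\ge HA/4$ tests. Substituting (9) into (8) proves part 1 of Theorem 5.2.

**The other tests.** For Theorem 5.1 we may assume $B\le K/64$. Take a test $z$ that is not noisy and change its reward to the constant 1. The policy $\pi_z$ has no variance, so $B\ge\frac K2\Pr_z(N_z=0)$. The two MDPs behave identically until $z$ is tried, and therefore

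$$\Pr_0(N_z=0)=\Pr_z(N_z=0)\le1/32.$$

Thus $\Delta_z\mathbb E_0N_z\ge31/64$. This exceeds $(1+K/b_z)/320$, because $K/b_z<64$.

Every test therefore contributes at least $(1+K/b_z)/320$ to (8). Tests occupy at least half of the steps, and the waiting action has the smallest value of $1+K/(B+\beta)$ in its state. Hence $B\ge\Psi/1280$. ∎

## 6 ANALYSIS IN TWO DOMAINS

### 6.1 UNBOUNDED STATE SPACES

Let the states be $0,1,2,\dots$, as for a queue with an unlimited buffer. Fix $p>0$ and an integer $m\ge1$. Let $R^*$ be the minimax value of $\mathrm{Reg}(\pi)$, where the maximum is over all MDPs and all policies with

$$\mathbb E_\pi\max_hs_h^p\le m^p.$$

Nothing is assumed about the other policies.

**Theorem 6.1.** *Let $K\ge HAm$ and $H\ge\max\{2,2\lceil\log_2m\rceil\}$. Put $q=\min\{p,1\}$ and*

$$R=(HAm)^{q/(1+q)}K^{1/(1+q)}.$$

*Then $R/64\le R^*\le O(R\log^3K)$, with a universal constant.*

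For $p\ge1$ the rate is $\sqrt{HAmK}$, the same as if only $m$ states existed.

*Proof.* Let $t=(K/(HAm))^{1/(1+q)}\ge1$, so that $R=HAmt=Kt^{-q}$.

For the upper bound, apply Corollary 4.2 with $S_0=\{s\le mt\}$ and $c(s)=(mt/\max\{s,1\})^q$. Then $\sum_{S_0}c(s)\le mt(2+\ln(mt))$, and $L=O(\log K)$ because $HAmt\le K$. Also $w(s)\le(\max\{s,1\}/(mt))^q$ for every state. By Jensen's inequality,

$$\mathbb E_\pi\max_hw(s_h)\le\frac{1+m^q}{(mt)^q}\le2t^{-q}.$$

This gives the upper bound.

For the lower bound with $p\ge1$, use only the states $0,\dots,m-1$, so that every policy satisfies the moment bound. Apply Theorem 5.2 with a constant price $\rho$. Any valid regret bound $\rho$ satisfies $\rho>K/64$ or $\rho^2\ge HAmK/1280$. In both cases $\rho\ge R/64$.

For $p<1$, let $n=\lceil mt\rceil$ and $\theta=(m/n)^p/8$. Then $t^{-p}/16\le\theta\le t^{-p}/8$. The process starts in state 0 and moves independently of the actions. With probability $1-\theta$ it stays there. Otherwise it stays until it enters a uniformly random node of $\{2,\dots,H\}\times\{1,\dots,n\}$. Step-dependent transitions realize this law.

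At each such node one action pays 1, the others pay 0, and the episode ends. Draw the paying actions independently and uniformly before the first episode. The optimal policy has value $\theta$ and satisfies the moment bound.

Condition on the sequence of entered nodes, the agent's randomness, and the paying actions at all nodes but one. Until its first success at that node, the agent tries a fixed sequence of actions there. So after $i$ earlier visits it succeeds with probability at most $(i+1)/A$.

The expected number of earlier visits to the entered node is at most $K\theta/((H-1)n)\le A/4$. The success probability is therefore at most $1/4+1/A\le3/4$. The regret, averaged over the paying actions, is at least $K\theta/4\ge R/64$. ∎

A $\sqrt K$ rate does not require knowledge of $m$. The budgets used for $m=q=1$ give, simultaneously for all policies,

$$\mathrm{Reg}(\pi)=\tilde O\Big(\sqrt{HAK}\,\big(1+\mathbb E_\pi\max_hs_h\big)\Big).$$

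### 6.2 LEARNING BESIDE A BASELINE

Return to a finite MDP, and suppose that a baseline policy $\pi_0$ is given. After $n$ runs of $\pi_0$, let $I$ be their mean return plus $\sqrt{L/n}$, with $I=1$ when $n=0$. In episode $k$, run $\pi_0$ if $I\ge V_k(x_1)$, and run BMV otherwise. BMV records only its own episodes.

**Theorem 6.2.** *This rule satisfies $\mathrm{Reg}(\pi_0)\le\kappa L^2C$. Against every other policy, it satisfies the bound of Theorem 4.1 with an additional $4\sqrt{LK}$.*

*Proof.* By Hoeffding's inequality, except with probability $1/K$, the baseline mean is within $\sqrt{L/n}$ of $V_1^{\pi_0}$ for all $1\le n\le K$. Inequalities (5) and (7) remain valid over the episodes given to BMV, since these are chosen on the basis of the past.

Outside the failure events, a BMV episode has

$$\max\{V^\circ(x_1),V_1^{\pi_0}\}\le V_k(x_1)\le V_1^{\pi_k}+2\Xi_k.$$

A baseline episode causes no regret against $\pi_0$. For $n\ge1$ it has $V^\circ(x_1)\le I\le V_1^{\pi_0}+2\sqrt{L/n}$. The baseline episodes therefore lose at most $1+4\sqrt{LK}$ relative to $V^\circ(x_1)$.

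Now apply (7) and (2). The failure events cost at most 2, and $3+4C+24000L^2C\le\kappa L^2C$. ∎

For $H=S=1$ this recovers the whole bandit frontier of Table 1 up to logarithms, including regret far below $\sqrt K$ against one noisy arm. Take targets $B_a\le K$ on that frontier, with $B_1<K$ the smallest. Use arm 1 as the baseline, with $c(1)=1$ and $c(a)=K/B_a$ otherwise. Then $C\le2B_1$, and $B_a\ge\sqrt K$ for all $a\ne1$.

## 7 RELATED WORK

Unequal regret guarantees were studied for experts by Even-Dar et al. (2008) and Koolen (2013). The closest work is the bandit frontier of Lattimore (2015). His index subtracts an arm-dependent constant, which plays the role of our variance penalty. Our lower bound places his change of measure on a tree with waiting actions, similar to the construction of Domingues et al. (2021). Related frontiers concern model selection in contextual and linear bandits (Marinov and Zimmert, 2021; Zhu and Nowak, 2022) and adaptation in causal bandits (Liu et al., 2024). Protecting a baseline is the subject of conservative bandits (Wu et al., 2016).

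Inverse-count bonuses were analyzed by Kolter and Ng (2009) as a way to approximate Bayes-optimal behavior. Lee and Oh (2025) showed that such a bonus, with one common coefficient, attains the minimax leading term through approximate optimism. Monotone variance-aware backups and self-bounding variance arguments like Lemma 2.2 appear in Zhang et al. (2021). The doubling batches and profile counting of Step 4 follow Zhang et al. (2024). The new ingredient here is the cancellation in Step 3, obtained by centering the analysis at $V^\circ$. It lets the budgets differ arbitrarily and leaves only the competitor's variance in the bound.

Other RL bounds adapt to different features of the problem. Variance-dependent bounds (Zanette and Brunskill, 2019; Zhou et al., 2023; Zhang et al., 2024) need no tuning, but involve variances maximized over states or policies, or accumulated by the agent. State-free RL (Chen et al., 2024) pays for the states that any policy can reach. Golowich and Moitra (2022) benefit from predictions of the optimal action values when these satisfy an accuracy condition. Adler and Subramanian (2023) treat countable state spaces in a parametric average-cost model under stability assumptions.

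## 8 CONCLUSION

We determined, up to a factor $O(L^2)$, which priced regret guarantees are attainable in episodic RL. One algorithm attains all of them, and it also gives the minimax rate on countable state spaces under a moment bound on the competitor alone.

Three questions remain. We do not know whether the logarithmic factors are necessary. Our proof uses independence between steps, so it does not save a factor $H$ in the total budget when the transitions are shared across steps. Finally, our frontiers concern guarantees built from prices on states and actions. We have not characterized arbitrary assignments of a separate regret bound to each policy.
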